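# Linear Tracking over Ad Hoc Networks with Short Messages: A Sharp Factor of Three Under Arbitrary Spatial Noise Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much tracking accuracy a wireless sensor network (WSN) loses when its sensors exchange short messages instead of relaying every observation. The benchmark at each sensor is the Kalman filter fed with all raw data that could have reached it at one hop per slot. We assume a known linear Gaussian model, an offline design and error-free real-valued links. Consider a $p$-dimensional random walk, time-invariant observation statistics and any connected network of diameter $D$. We construct a linear protocol whose error covariance is at most $3+\varepsilon$ times the benchmark, at every sensor and every time. Each link carries on average $O(p\,\varepsilon^{-2}\log(2D/\varepsilon))$ numbers per slot, whatever the number of sensors, the observation matrices and the spatial correlation of the noise. The constant is sharp: for any factor below 3, there are networks with $p=1$, bounded $D$ and correlated noise on which linear protocols need messages of length proportional to the number of sensors. With independent noises, factors below 2 can require polynomial length. The construction also covers time-varying state-space models with bounded prediction error, where the factor 3 appears as a delay, and least-mean square (LMS) data with locally known white regressors and small misadjustment.**

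## I. INTRODUCTION

In-network adaptive estimation aims at nearly centralized accuracy using only short single-hop messages. Mateos, Schizas and Giannakis [1] set this goal for their distributed (D-) LMS algorithm, which sends $O(p)$ numbers per iteration to track a $p$-dimensional signal. They took centralized LMS as the benchmark, and compared algorithms by the number of hops that information travels per slot. In a large WSN the signal moves while information travels, so that even unlimited messages leave an error above the centralized one. The basic question is therefore how much more is lost because the messages are short.

Steady-state errors are known for particular recursions, including D-LMS [2], diffusion LMS [3] and primal-dual LMS [4]. Centralized efficiency is attainable asymptotically for a constant parameter on a fixed network [5]. Consensus and diffusion Kalman filters come with stability conditions or error formulas [6]–[8], and [9] studies which dynamics can be tracked with bounded error. The closest work is that of Sayin, Kozat and Başar [10], who compare each sensor with an oracle that receives all raw data after the hop delay. They show that exchanging estimates of a static parameter matches the oracle on trees and some related graphs, but not in general. We know of no published guarantee relative to this oracle that holds for a moving signal on every graph and for all observation matrices.

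Here we give such a guarantee for the model of Section II, and find its best constant. The key is a covering lemma for Fisher information matrices (Section III-A), which we apply over a hierarchy of time windows (Section III-B). Section IV proves the factor $3+\varepsilon$ for random walks and treats general dynamics and LMS data. Section V shows that 3 cannot be lowered when noises may be correlated across sensors, and that the best constant for independent noises lies between 2 and 3.

Several ideas come from elsewhere. The covering argument is modeled on the Vitali lemma, and is related to sparse covers [12] and distance oracles [13], where a stretch of 3 also occurs. Determinant potentials are familiar from online row sampling [14], and geometrically growing windows from stream statistics [15]. Optimal linear fusion of neighbors' estimates is used in [10], [11]. The converses use a direct-sum information argument as in [16] and a spectral-norm witness as in [17].

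*Notation:* The symbol $\preceq$ is the positive semidefinite order, $(\cdot)^\dagger$ the pseudoinverse, bdiag$(\cdot)$ a block diagonal matrix, and $\|u\|_W^2:=u^TWu$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. In Sections III and IV, the constants in $O(\cdot)$ are absolute.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The WSN is a connected undirected graph with $J\ge2$ sensors, hop distance $d$ and diameter $D$. Write $\mathcal N_j^r:=\{i:d(i,j)\le r\}$.

**(As1)** The state $s(t)\in\mathbb R^p$ and the observations obey $s(0)=0$ and

$$s(t+1)=A(t)s(t)+w(t),\qquad x_j(t)=H_j(t)s(t)+n_j(t).$$

Observations start at $t=1$. The vectors $w(t)$ and $n(t):=(n_j(t))_{j=1}^J$ are zero-mean Gaussian, with covariances $Q(t)\succ0$ and $R(t)\succ0$. They are independent of each other and across time. The graph and all these matrices are known at design time.

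The $H_j(t)$ may have any size and rank, and a sensor may observe nothing. The matrix $R(t)$ need not be block diagonal. For a set $S$ of sensors, let $H_S$ and $R_S$ be the corresponding submatrices, and put

$$K_t(S):=H_S(t)^TR_S(t)^{-1}H_S(t).$$

In slot $t$, sensor $j$ acquires $x_j(t)$ and receives, without error, what its neighbors sent in slot $t-1$. It then outputs $\hat s_j(t)$ and sends a message to each neighbor. Let $\Sigma_j(t):=E[(\hat s_j(t)-s(t))(\hat s_j(t)-s(t))^T]$.

A protocol is *linear* if every message and estimate is a predetermined linear function of what its sensor holds. The *peak load* is the largest number of real numbers sent on a directed link in one slot. The *average load* is the largest, over directed links, of the limit superior of the time average of that number.

For $\beta\ge1$, define

$$\mathcal D_j^\beta(t):=\{x_i(\tau):\ 1\le\tau\le t-\lfloor\beta\, d(i,j)\rfloor\},\qquad P_j^\beta(t):=\operatorname{Cov}\big(s(t)\mid\mathcal D_j^\beta(t)\big).$$

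The *oracle* covariance is $P_j^1(t)$. Every protocol has $\Sigma_j(t)\succeq P_j^1(t)$, and relaying all observations attains equality. Our goal is to approach it with loads that do not grow with $J$ when $p$ and $D$ are fixed.

We will use four standard facts. Let $y$ be Gaussian with mean $G\vartheta$ and covariance $C\succ0$, where $\vartheta\in\mathbb R^q$. A linear statistic $T=Uy$ has Fisher matrix $F[T]=(UG)^T(UCU^T)^\dagger UG$.

- **(F1)** If $T'$ is a linear function of $T$, then $F[T']\preceq F[T]$.
- **(F2)** The *compression* $T^c:=(UG)^T(UCU^T)^\dagger T\in\mathbb R^q$ satisfies $F[T^c]=F[T]$.
- **(F3)** For each $\theta\in\mathbb R^q$, the scalar $\theta^TT^c$ satisfies $\theta^TF[\theta^TT^c]\theta=\theta^TF[T]\theta$.
- **(F4)** Under a Gaussian prior, the posterior precision given conditionally independent statistics is the prior precision plus the sum of their Fisher matrices.

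## III. THE TRACKING PROTOCOL

We first solve a static problem, in which every sensor wants the information held within $r$ hops. We then apply the solution to windows of past observations.

### A. A Covering Lemma for Fisher Information

Suppose that sensor $i$ holds the part $y_i$ of the vector $y$ above, and put $F(S):=F[y_S]$. Collecting a separate statistic for each ball would overload the links that belong to many balls. The following lemma avoids this, up to a small additive term $\Lambda$.

**Lemma 1:** *Let $\Lambda(S)\succeq0$ be nondecreasing in $S$, with $F(S)\preceq L\Lambda(S)$ for all $S$. For any integer $r\ge1$ and any $\eta>0$, there is a linear protocol lasting $3r$ slots, after which each sensor $j$ holds a statistic $T_j\in\mathbb R^q$ with*

$$F(\mathcal N_j^r)\preceq(1+\eta)\big(F[T_j]+\Lambda(\mathcal N_j^{3r})\big).\tag{1}$$

*Each directed link carries at most $N:=q\log(1+L)/\log(1+\eta)$ numbers in total during the first $2r$ slots, and $q$ numbers in each of the last $r$ slots.*

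*Proof:* A *report centered at $j$* is a scalar linear function of $y_{\mathcal N_j^r}$. It *covers* the sensors in $\mathcal N_j^r$. Any finite list of reports defines the following protocol.

1. *Gather ($r$ slots).* Each report is summed toward its center along a shortest-path tree of the ball that it covers.
2. *Return ($r$ slots).* Its value is sent back along that tree. Each sensor $i$ compresses the reports covering it into $T_i\in\mathbb R^q$. Let $F_i$ be the Fisher matrix of these reports.
3. *Fuse ($r$ slots).* In each slot, every sensor sends its statistic to its neighbors. It replaces that statistic by the compression of its own and those received.

By (F1), (F2) and induction on the slots of step 3, the final statistics satisfy

$$F[T_j]\succeq F_i\qquad\text{for all }i\in\mathcal N_j^r.\tag{2}$$

A report crosses a directed link at most once, and only if it covers the sender. It thus suffices to find a list for which (1) holds and no sensor is covered more than $N$ times.

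Start with the empty list. If (1) fails at some $j$, choose $\theta$ with

$$\theta^TF(\mathcal N_j^r)\theta>(1+\eta)\,\theta^T\big(F[T_j]+\Lambda(\mathcal N_j^{3r})\big)\theta.\tag{3}$$

Add the report $\theta^T(y_{\mathcal N_j^r})^c$, centered at $j$, and repeat.

To bound the number of additions, put $\Lambda_i:=\Lambda(\mathcal N_i^{2r})$ and $W_i:=F_i+\Lambda_i$. Reports covering $i$ use only data from $\mathcal N_i^{2r}$. Hence, at all stages,

$$\Lambda_i\preceq W_i\preceq(1+L)\Lambda_i.\tag{4}$$

Let $i$ be covered by the new report, and let $W_i^+\succeq W_i$ be its updated matrix. Since $\mathcal N_i^{2r}\subseteq\mathcal N_j^{3r}$, relations (F3), (3) and (2) give

$$\theta^TW_i^+\theta\ \ge\ \theta^TF(\mathcal N_j^r)\theta\ >\ (1+\eta)\,\theta^TW_i\theta.$$

By (4), both matrices have the same range as $\Lambda_i$. On that range, all generalized eigenvalues of $(W_i^+,W_i)$ are at least 1, and one exceeds $1+\eta$. The determinant of $W_i$ on this range therefore grows by a factor greater than $1+\eta$.

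By (4), its total growth is at most $(1+L)^q$. So $i$ is covered at most $N$ times. Every report covers its own center, and the procedure stops after at most $JN$ additions, with (1) valid for all $j$. □

### B. Algorithm Construction

Fix $0<\varepsilon\le1$ and set

$$\beta:=3+\varepsilon,\qquad M:=3+\lceil12/\varepsilon\rceil,\qquad \bar n:=(2M+1)(1+\log_2D),\qquad \eta:=\frac\varepsilon4,\qquad \delta:=\frac{\varepsilon}{4\bar n}.$$

Write $w(\tau)=w'(\tau)+w''(\tau)$, with independent Gaussian terms of covariance $Q(\tau)/2$. Define the midpoint state $z(\tau):=A(\tau)s(\tau)+w'(\tau)$, so that $s(\tau+1)=z(\tau)+w''(\tau)$.

A *window* is a set of slots $(a,b]$ whose length $\ell=b-a$ is a power of two and divides $a\ge0$. Given $\vartheta:=(z(a),z(b))$, the observations in a window are Gaussian, with mean linear in $\vartheta$ and a fixed positive definite covariance. Lemma 1 thus applies to them with $q=2p$. The protocol has three components.

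*Window jobs.* For every window $(a,b]$ and every radius $r=m\ell\le D$ with $m\in\{1,\dots,M\}$, run the protocol of Lemma 1 on the observations of that window, starting in slot $b$. Use

$$\Lambda(S):=\tfrac\delta2\operatorname{bdiag}\big(\Gamma_a(S),\Gamma_b(S)\big).$$

The matrices $\Gamma_\tau(S)\succeq0$ may depend on the job. They will be chosen in Section IV so that, for a common $\kappa\ge1$:

- **(C1)** They are nondecreasing in $S$, and $F(S)\preceq\kappa\operatorname{bdiag}(\Gamma_a(S),\Gamma_b(S))$.
- **(C2)** $\Gamma_\tau(\mathcal N_j^{3r})\preceq\operatorname{Cov}(z(\tau)\mid\mathcal D_j^\beta(\tau))^{-1}$ for all $j$ and $\tau\in\{a,b\}$.

Then $L=2\kappa/\delta$ is valid in Lemma 1. The job ends in slot $b+3r$.

*Old data.* The centralized Kalman update needs only $H(b)^TR(b)^{-1}x(b)$, where $H$ and $x$ are stacked over all sensors. This is a sum of $p$-vectors, one per sensor. Pipeline these sums to the root of a shortest-path tree, and send the centralized estimate $\hat s_c(b)$ back down. This costs $p$ numbers per directed link and slot, and every sensor has $\hat s_c(b)$ by slot $b+2D$.

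*Local estimate.* At time $t$, call a window *admissible* if $b\le t-1$ and either $\ell=1$ or $t-b\ge M\ell$. Any two windows are nested or disjoint, so the maximal admissible windows partition $(0,t-1]$. Keep those with $t-b<2D$, and denote them by $(b_0,b_1],\dots,(b_{n-1},b_n]$, where $b_n=t-1$. Either $b_0=0$ or $t-b_0\ge2D$.

Assign to each kept window the radius

$$r:=\ell\,\lfloor(t-b)/(3\ell)\rfloor.$$

For that window, sensor $j$ uses the output $T_j$ of the job with radius $r$, or its own observations if $r=0$. Its estimate $\hat s_j(t)$ is the conditional mean of $s(t)$ given these statistics, $\hat s_c(b_0)$ and $x_j(t)$.

**Lemma 2:** *At most $\bar n$ windows are kept, and the required jobs are scheduled and finished by slot $t$. If $x_i(\tau)\in\mathcal D_j^\beta(t)$ and $\tau$ lies in a kept window of radius $r$, then $i\in\mathcal N_j^r$.*

*Proof:* The parent of a maximal window has length $2\ell$, ends no later than $b+\ell$, and is not admissible. Hence $t-b<(2M+1)\ell$. There are thus at most $2M+1$ kept windows of each length, and $r/\ell\le M$.

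A kept window has $\ell=1$ or $M\ell\le t-b<2D$, so $\ell\le D$. This gives $n\le\bar n$. Also, $r<2D/3$ and $b+3r\le t$.

For the last claim, if $\ell=1$ then $3d(i,j)\le t-b$, which gives $d(i,j)\le r$. If $\ell>1$, then $\ell\le(t-b)/M$ and $\beta d(i,j)<t-\tau+1\le t-b+\ell$. Since $\varepsilon(M-3)\ge12$,

$$d(i,j)<\frac{1+1/M}{\beta}(t-b)\le\Big(\frac13-\frac1M\Big)(t-b)\le\frac{t-b}3-\ell\le r.\qquad\square$$

### C. Further Insights

**Remark 1:** The factor 3 is the length of a detour. When a sensor's own report would be redundant, it relies on reports gathered by others. These take $r$ slots to reach their centers, $r$ to return to a shared sensor, and $r$ more to arrive. Section V shows that this detour cannot always be avoided.

**Remark 2:** Testing (1) and finding $\theta$ is an eigenvalue computation, and a job needs at most $JN$ such additions. All of this takes place offline and uses the global model. In the time-invariant setting of Proposition 2, jobs with the same length and radius share one design.

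## IV. MEAN-SQUARE ANALYSIS

Errors from different windows do not multiply, because their Fisher matrices add. This is the content of the next lemma.

**Lemma 3:** *Under (As1), (C1) and (C2), the protocol satisfies*

$$\Sigma_j(t)\preceq(1+\varepsilon)P_j^{3+\varepsilon}(t)\qquad\text{for all }j\text{ and }t\ge1.\tag{5}$$

*Its average load is $O(p\,\varepsilon^{-2}\log(2D\kappa/\varepsilon))$ and its peak load is $O(p\,\varepsilon^{-3}\log^2(2D\kappa/\varepsilon))$.*

*Proof:* Fix $j$ and $t$, and let $Z:=(z(b_0),\dots,z(b_n),s(t))$. Let $\mathcal D^\circ$ consist of all observations up to slot $b_0$, those of $\mathcal N_j^r$ in each kept window of radius $r$, and $x_j(t)$. By Lemma 2, $\mathcal D^\circ\supseteq\mathcal D_j^\beta(t)$. Let $\Pi^\circ$ be the precision of $Z$ given $\mathcal D^\circ$, and $\Pi$ its precision given the statistics that sensor $j$ uses.

By the Markov property, the $n+2$ groups of data are independent given $Z$. The first depends only on $z(b_0)$, each window only on its two endpoint states, and the last only on $s(t)$. So (F4) applies to both precisions.

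The estimate $\hat s_c(b_0)$ yields the same posterior for $z(b_0)$ as all data up to $b_0$. Therefore $\Pi$ and $\Pi^\circ$ differ only in the terms of the windows with $r\ge1$.

Consider such a window. Let $\theta$ have the dimension of $Z$, with components $\theta_a,\theta_b$ at its endpoints. For $\tau\in\{a,b\}$, the Schur complement inequality and (C2) give

$$\theta^T\Pi^\circ\theta\ \ge\ \theta_\tau^T\operatorname{Cov}(z(\tau)\mid\mathcal D^\circ)^{-1}\theta_\tau\ \ge\ \theta_\tau^T\Gamma_\tau(\mathcal N_j^{3r})\theta_\tau.$$

Thus $\Lambda(\mathcal N_j^{3r})$, padded with zeros, is at most $\delta\Pi^\circ$. Summing (1) over the windows yields $\Pi^\circ\preceq(1+\eta)(\Pi+\bar n\delta\,\Pi^\circ)$. Consequently,

$$\Pi\succeq\Big(\frac1{1+\varepsilon/4}-\frac\varepsilon4\Big)\Pi^\circ\succeq\frac{1}{1+\varepsilon}\,\Pi^\circ.$$

Inverting and taking the block of $s(t)$ proves (5).

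For the loads, note that $N=O(p\,\varepsilon^{-1}\log(2D\kappa/\varepsilon))$, and that at most $1+\log_2D$ window lengths occur. A job with parameters $(\ell,m)$ starts once every $\ell$ slots, and sends at most $N+2pm\ell$ numbers on each directed link. The average load is therefore at most

$$p+\sum_{\ell}\sum_{m=1}^M\Big(\frac N\ell+2pm\Big)\le p+2MN+pM(M+1)(1+\log_2D).$$

At most $3m$ jobs with given $(\ell,m)$ are active in any slot, and each sends at most $N+2p$ numbers per directed link. The peak load is thus $O(M^2(1+\log_2D)(N+p))$. □

To verify (C1) we need a formula for the Fisher matrix of a window. For $\theta=(\theta_a,\theta_b)$ and a path $\phi=(\phi_{a+1},\dots,\phi_b)$, put

$$\mathcal E(\phi):=2\|\phi_{a+1}-\theta_a\|^2_{Q(a)^{-1}}+\sum_{\tau=a+1}^{b-1}\|\phi_{\tau+1}-A(\tau)\phi_\tau\|^2_{Q(\tau)^{-1}}+2\|\theta_b-A(b)\phi_b\|^2_{Q(b)^{-1}}.$$

Integrating the interior states out of a Gaussian density amounts to minimizing its exponent over them. Doing so with and without the observations gives

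$$\theta^TF(S)\theta=\min_\phi\Big\{\mathcal E(\phi)+\sum_{\tau=a+1}^b\phi_\tau^TK_\tau(S)\phi_\tau\Big\}-\min_\phi\mathcal E(\phi).\tag{6}$$

The choice $\phi=0$ in the first minimum shows that

$$F(S)\preceq2\operatorname{bdiag}\big(Q(a)^{-1},Q(b)^{-1}\big).\tag{7}$$

Our first result allows arbitrary, possibly unstable, dynamics. It assumes only that the delayed benchmark has bounded prediction error.

**(As2)** For some $\chi\ge1$, $\operatorname{Cov}(s(t+1)\mid\mathcal D_j^{3+\varepsilon}(t))\preceq\chi Q(t)$ for all $j$ and $t\ge0$.

**Proposition 1:** *Let $0<\varepsilon\le1$. Under (As1) and (As2), there is a linear protocol satisfying (5), with average load $O(p\,\varepsilon^{-2}\log(2D\chi/\varepsilon))$ and peak load $O(p\,\varepsilon^{-3}\log^2(2D\chi/\varepsilon))$.*

*Proof:* Take $\Gamma_\tau(S):=(\chi Q(\tau))^{-1}$. By (7), (C1) holds with $\kappa=2\chi$. Since $s(\tau+1)$ is $z(\tau)$ plus independent noise, (As2) implies (C2). Apply Lemma 3. □

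For the random-walk tracking model, the dependence on $\chi$ disappears and the comparison is with the oracle itself.

**(As3)** $A(t)=I$, and $Q$, $R$ and the $H_j$ do not depend on time.

**Proposition 2:** *Let $0<\varepsilon\le1$. Under (As1) and (As3), there is a linear protocol with*

$$\Sigma_j(t)\preceq(3+\varepsilon)\,P_j^1(t)\qquad\text{for all }j\text{ and }t\ge1.$$

*Its average load is $O(p\,\varepsilon^{-2}\log(2D/\varepsilon))$ and its peak load is $O(p\,\varepsilon^{-3}\log^2(2D/\varepsilon))$.*

*Proof:* Change coordinates so that $Q=I$. For a job of radius $r$, take

$$\Gamma_\tau(S):=\frac{1}{13r}\,K(S)\big(I+K(S)\big)^{-1}.$$

This is nondecreasing in $S$, since $K(S)$ is nondecreasing and $K\mapsto K(I+K)^{-1}$ is operator monotone.

*Condition (C1).* Write $K=K(S)$. The path minimizing $\mathcal E$ consists of convex combinations of $\theta_a$ and $\theta_b$. Using it in (6) gives $F(S)\preceq\ell\operatorname{bdiag}(K,K)$.

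Split $\theta=\theta'+\theta''$ according to the eigenspaces of $K$ with eigenvalues at least 1 and below 1, respectively. Apply (7) to $\theta'$ and the last bound to $\theta''$. This gives

$$\theta^TF(S)\theta\le\sum_{\tau\in\{a,b\}}\big(4\|\theta_\tau'\|^2+2\ell\|\theta''_\tau\|_K^2\big)\le8\ell\sum_{\tau\in\{a,b\}}\theta_\tau^TK(I+K)^{-1}\theta_\tau.$$

As $\ell\le r\le D$, (C1) holds with $\kappa=104D^2$.

*Condition (C2).* If $\tau\le12r$, the unconditional covariance of $z(\tau)$ is at most $13rI$, which suffices. Otherwise, since $\beta\le4$, the set $\mathcal D_j^\beta(\tau)$ contains the observations of $S=\mathcal N_j^{3r}$ in slot $\tau-12r$. Given only these, $s(\tau-12r)$ has a precision $Y\succeq K(S)$. The precision of $z(\tau)$ is then at least

$$(Y^{-1}+13rI)^{-1}\succeq\frac{1}{13r}Y(I+Y)^{-1}\succeq\Gamma_\tau(S).$$

Lemma 3 now gives (5) and the loads.

*Removing the delay.* Let $K_k^\beta:=K(\{i:\lfloor\beta d(i,j)\rfloor\le k\})$. Indexing the states backward from time $t$, we have

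$$\theta^TP_j^\beta(t)^{-1}\theta=\min_{\phi_0=\theta,\ \phi_t=0}\ \sum_{k=0}^{t-1}\big(\|\phi_{k+1}-\phi_k\|^2+\phi_k^TK_k^\beta\phi_k\big),\tag{8}$$

and the same formula holds with 1 in place of $\beta$.

Take a minimizer of (8). Interpolate it linearly, extend it by zero beyond $t$, and put $\psi_k:=\phi(\beta k)$. Then $\psi_0=\theta$ and $\psi_t=0$. By the Cauchy–Schwarz inequality,

$$\sum_k\|\psi_{k+1}-\psi_k\|^2\le\beta\sum_k\|\phi_{k+1}-\phi_k\|^2.$$

For $u=\lfloor\beta k\rfloor$, the vector $\psi_k$ is a convex combination of $\phi_u$ and $\phi_{u+1}$. Also, $K_k^1\preceq K_u^\beta\preceq K_{u+1}^\beta$. Hence

$$\psi_k^TK_k^1\psi_k\le\phi_u^TK_u^\beta\phi_u+\phi_{u+1}^TK_{u+1}^\beta\phi_{u+1}.$$

The pairs $\{u,u+1\}$ are disjoint for different $k$, because $\beta\ge2$. Therefore $P_j^1(t)^{-1}\preceq\beta P_j^\beta(t)^{-1}$.

Together with (5), this yields the factor $(1+\varepsilon)(3+\varepsilon)\le3+5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$. □

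We now return to the data model of [1], in which the regressors are random and each is seen by one sensor only.

**(As4)** The state is a Gaussian random walk as above, and $x_j(t)=h_j(t)^Ts(t)+n_j(t)$. The noises are zero-mean Gaussian with variances $\sigma_j^2>0$. All regressors, noises and increments are mutually independent. The matrices $K_j:=E[h_j(t)h_j(t)^T]$ may be singular, and for all $u,u'$,

$$E[(h_j(t)^Tu)^2(h_j(t)^Tu')^2]\le\nu\,\|u\|_{K_j}^2\|u'\|_{K_j}^2.$$

The design knows the graph, $Q$, the $K_j$ and the $\sigma_j^2$.

Zero-mean Gaussian regressors satisfy the moment bound with $\nu=3$. Let $\bar P_j(t)$ be the oracle covariance of the *averaged model*, which has $H_j=K_j^{1/2}$ and independent noises of covariance $\sigma_j^2I$.

**Proposition 3:** *Under (As4), every protocol has $\Sigma_j(t)\succeq\bar P_j(t)$, even if it relays all regressors and observations. Let $0<\varepsilon\le1$, and suppose that the misadjustment is small in the sense that*

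$$8\nu\operatorname{tr}\big[K_j(\bar P_j(t)+Q)\big]\le\varepsilon\sigma_j^2\qquad\text{for all }j\text{ and }t\ge0.\tag{9}$$

*Then a protocol with the loads of Proposition 2 attains $\Sigma_j(t)\preceq(3+5\varepsilon)\bar P_j(t)$ for all $j$ and $t$.*

*Proof:* Given the regressors, the oracle's precision for the whole trajectory is the prior precision plus one term $h_i(\tau)h_i(\tau)^T/\sigma_i^2$ per observation. Its expectation is the precision in the averaged model. Operator convexity of the inverse proves the lower bound.

For the upper bound, set $\hat s_j(0)=0$. Sensor $j$ uses its LMS increment to form

$$\tilde x_j(t):=K_j\hat s_j(t-1)+h_j(t)\big[x_j(t)-h_j(t)^T\hat s_j(t-1)\big]=K_js(t)+\tilde n_j(t).$$

Here $\tilde n_j=(h_jh_j^T-K_j)e_j+h_jn_j$, where $e_j:=s(t)-\hat s_j(t-1)$. Run the protocol of Proposition 2 on the inputs $(K_j^{1/2})^\dagger\tilde x_j(t)$. Design it for the averaged model with noise covariances multiplied by $1+\varepsilon$. This inflates the oracle covariance by at most $1+\varepsilon$, so the design error is at most $(3+5\varepsilon)\bar P_j(t)$.

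Given the entire random walk and all data before slot $t$, the $\tilde n_j(t)$ are independent and have zero mean. They are thus uncorrelated across sensors and slots, and with the increments. By (As4),

$$E[\tilde n_j\tilde n_j^T]\preceq\Big(\sigma_j^2+\nu\operatorname{tr}\big[K_j(\Sigma_j(t-1)+Q)\big]\Big)K_j.$$

Suppose that the claim holds before slot $t$. Since $3+5\varepsilon\le8$, condition (9) shows that all input noise covariances up to slot $t$ are at most their design values. The error is linear in the increments and these noises, so its covariance is at most the design error. Induction completes the proof. □

## V. CONVERSE BOUNDS

Throughout this section, (As1) and (As3) hold with $p=1$ and $Q=1$. A protocol has *factor* $\gamma\ge1$ if $\Sigma_j(t)\le\gamma P_j^1(t)$ for every $j$ and all sufficiently large $t$.

Both proofs examine the slots in $(t_0,t]$, where $t_0=t-\ell$. Observations in these slots are called *fresh*. The states and noises up to $t_0$, along with any randomness of the protocol, form the *past*. Put $\Delta(\tau):=s(\tau)-s(t_0)$.

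In our examples, every nonzero $H_j$ equals 1. For a linear estimate of $s(t)$, let $m(\tau)$ be the sum of its coefficients on the observations of these sensors in slot $\tau$. The error contains $\Delta(t)-\sum_\tau m(\tau)\Delta(\tau)$ as an independent component, and each $\Delta(\tau)$ has variance at most $\ell$. By the triangle inequality, a mean-square error of at most $\lambda\ell$, with $\lambda<1$, requires

$$\sum_{\tau=t_0+1}^t|m(\tau)|\ge1-\sqrt\lambda.\tag{10}$$

**Proposition 4:** *For each $\gamma<3$ there are $c>0$ and arbitrarily large networks of bounded diameter, with spatially correlated noise, on which every linear protocol with factor $\gamma$ has average load at least $cJ$. On the same networks, any protocol with factor $\gamma$ that sends prescribed numbers of bits must send on average at least $cJ$ bits per slot over some link.*

*Proof:* Choose an integer $r\ge2$ with $\lambda:=\gamma(r+3)/(3r)<1$. Attach leaves $a_1,\dots,a_n$ to a sensor $u$, and join $u$ to a sensor $u'$. For each $k\le n$, attach to $u'$ a path of length $2r$, with midpoint $v_k$ and endpoint $c_k$. Then $J=(2r+1)n+2$ and $D\le4r$.

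The only observations are

$$x_{a_k}(t)=s(t)+\sigma\zeta_k(t),\qquad x_{c_k}(t)=\sigma\zeta_k(t)+\zeta_k'(t),$$

where all $\zeta$ and $\zeta'$ are independent standard Gaussians. We will take $\sigma$ large, depending only on $n$, $r$ and $\lambda$.

The oracle at $v_k$ can form $x_{a_k}-x_{c_k}$ with delay $r+2$, so its error is at most $r+3$. The protocol's error at $v_k$ is thus eventually at most $3r\lambda$.

Take $\ell=3r$. Let $X$ collect the fresh observations of the leaves, and $C_k$ those of $c_k$. Let $Y$ collect the messages sent from $u$ to $u'$ in slots $t_0+1,\dots,t-r-1$. Two facts follow from the distances.

- $Y$ depends only on $X$ and the past, since each $c_k$ is $2r+1$ hops from $u$.
- $\hat s_{v_k}(t)$ depends only on $Y$, $C_k$ and the past, since later messages from $u$ arrive too late and $d(c_l,v_k)=3r$ for $l\ne k$.

*Linear protocols.* Let $\alpha_k$ be the coefficient vector of $X$ in $\hat s_{v_k}(t)$. All the $\alpha_k$ lie in a space whose dimension is at most the number of entries of $Y$.

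Split $\alpha_k=\alpha_k'+\alpha_k''$, where $\alpha_k'$ acts on the observations of $a_k$. The noise multiplied by $\alpha_k''$ cannot be canceled, so $\|\alpha_k''\|^2\le3r/\sigma^2$. For large $\sigma$, (10) then gives

$$\|\alpha_k'\|\ge\frac{1-\sqrt\lambda}{2\sqrt{3r}}.$$

The $\alpha_k'$ have disjoint supports. For large $\sigma$, the $\alpha_k$ are therefore linearly independent, and $Y$ has at least $n$ entries. This holds for every large $t$, so the average load is at least $n/(3r)$.

*Arbitrary protocols.* Let $W$ collect the increments $w(t_0),\dots,w(t-1)$. Condition every mutual information below on the past. The Gaussian rate-distortion bound for $\Delta(t)$ and the chain rule give

$$\tfrac12\log_2(1/\lambda)\le I(W;Y,C_k)\le I(W;X)+I(C_k;Y\mid W).$$

The second step uses the independence of $C_k$ and $W$. For large $\sigma$, we have $I(W;X)\le\frac14\log_2(1/\lambda)$. The $C_k$ are independent given $W$, so

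$$\tfrac n4\log_2(1/\lambda)\le\sum_kI(C_k;Y\mid W)\le I(C_1,\dots,C_n;Y\mid W).$$

The right side is at most the number of bits in $Y$. Divide by $3r$. □

**Remark 3:** On these networks, (As2) holds with $\chi=O(r)$, and $P_{v_k}^\beta(t)\le\beta(r+2)+1$. The same proof therefore shows that the delay factor $3+\varepsilon$ in Proposition 1 cannot be replaced by a constant below 3 when $\varepsilon$ is small.

With independent noises, as in [1], the oracle is still out of reach. The obstacle is now the double counting of observations that arrive along several routes.

**Proposition 5:** *For each $\gamma<2$ there are $c>0$ and arbitrarily large networks of bounded diameter, with independent and identically distributed observation noises, on which every linear protocol with factor $\gamma$ has average load at least $J^c$.*

*Proof:* Choose an integer $r$ with $\lambda:=\gamma(2r+2)/(4r)<1$. Then choose an integer $k$ with $4r(8/9)^{k/2}\le(1-\sqrt\lambda)/2$. Constants in this proof may depend on $\gamma$, $r$ and $k$.

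Let $\mathsf H$ be the Sylvester Hadamard matrix of order $n$, a power of two. Every row except the first is balanced.

*The network.* We first define a base incidence structure.

- Sources are pairs $(a_1,a_2)\in\{1,\dots,n\}^2$.
- Receivers are pairs $(u_1,u_2)\in\{2,\dots,n\}^2$.
- Relays are pairs $(\iota,a)\in\{1,2\}\times\{1,\dots,n\}$.

A source is attached to the relays $(1,a_1)$ and $(2,a_2)$. A receiver is attached to $(\iota,a)$ when $\mathsf H_{u_\iota a}=-1$. Now take $k$-tuples of sources, receivers and relays, with attachment required in every coordinate.

Realize each relay as a single link. Join its first end to its sources, and its second end to its receivers, by disjoint paths of length $r$. Any two sources are within $4r$ hops. The graph is thus connected, with $D=O(r)$ and $J=O(n^{3k})$.

A source is *visible* to a receiver if they share a relay. Visible sources are $2r+1$ hops away, and the others are more than $4r$ hops away. Each of the $V:=(n-1)^{2k}$ receivers has exactly $(3n^2/4)^k$ visible sources.

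Only the sources observe. Each sees $s(t)$ in independent noise of variance $\sigma^2:=(3n^2/4)^k$. The oracle error at a receiver is at most $2r+2$, so the protocol's error is eventually at most $4r\lambda$.

*The coefficients.* Take $\ell=4r$. Let $f_v(i,\tau)$ be the coefficient of the fresh observation $x_i(\tau)$ in the estimate of receiver $v$. It vanishes unless $i$ is visible to $v$, and $\|f_v\|^2\le4r/\sigma^2$.

Let $B$ be the total number of reals that cross relay links toward the receivers during the fresh slots. All the $f_v$ lie in a space of dimension at most $B$.

For each $\tau$, form the matrix $\Phi_\tau$ with rows $\pm f_v(\cdot,\tau)$, choosing the signs so that row $v$ sums to $|m_v(\tau)|$. Then

$$\operatorname{rank}\Phi_\tau\le B,\qquad\sum_\tau\|\Phi_\tau\|_F\le\frac{4r\sqrt V}{\sigma}.\tag{11}$$

*The witness.* In the base structure, put $e_\iota:=\mathsf H_{u_\iota a_\iota}$. Define three receiver-by-source matrices entrywise:

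$$h:=\tfrac13(2-e_1-e_2),\qquad \tilde h:=-e_1-e_2-\tfrac23e_1e_2,\qquad g:=-\tfrac13e_1e_2.$$

Visible entries are those with $(e_1,e_2)\ne(1,1)$. On them, $\tilde h=h$ and $h+g=1$. Each row of $h$ has squared norm $2n^2/3$.

The matrices with entries $e_1$ and $e_2$ have spectral norm at most $n^{3/2}$. The one with entries $e_1e_2$ has spectral norm at most $n$. By telescoping, the matrix $\Psi:=(\tilde h+g)^{\otimes k}-\tilde h^{\otimes k}$ satisfies

$$\|\Psi\|\le k\,\frac n3\,(3n^{3/2})^{k-1}=O\big(n^{(3k-1)/2}\big).$$

On the visible entries of the product structure, $h^{\otimes k}+\Psi=1$. The nuclear norm of $\Phi_\tau$ is at most $\sqrt B\|\Phi_\tau\|_F$, and hence

$$\sum_v|m_v(\tau)|=\langle\Phi_\tau,\,h^{\otimes k}+\Psi\rangle\le\|\Phi_\tau\|_F\Big(\sqrt V\,(2n^2/3)^{k/2}+\sqrt B\,\|\Psi\|\Big).$$

Sum over $\tau$, apply (10) and (11), and divide by $V$ to obtain

$$1-\sqrt\lambda\le4r\,(8/9)^{k/2}+O\Big(\sqrt{B/n^{k+1}}\Big).$$

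By the choice of $k$, we get $B=\Omega(n^{k+1})$ for every large $t$. There are $(2n)^k$ relay links, so one of them has average load $\Omega(n)=\Omega(J^{1/(3k)})$. Any $c<1/(3k)$ works for large $n$. □

## VI. CONCLUDING REMARKS

For linear tracking of a Gaussian random walk under known, time-invariant observation statistics, the worst-case cost of short messages has a threshold at 3. Every factor above 3 is attainable on every network with $O(p\log 2D)$ numbers per link and slot on average, simultaneously for all sensors, times and directions. Every factor below 3 can require messages proportional to the size of the network, if noises are correlated across sensors.

Some gaps remain. We have not removed the factor $\log 2D$, so our messages are longer than the $O(p)$ messages of D-LMS. For independent noises, we locate the threshold only within $[2,3]$. Finally, unlike D-LMS, the protocol is designed offline from the global statistics and assumes error-free links. Whether a recursion tuned from local information can approach the same factor is open.
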